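\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Crowds and Anticrowds in Reduced-Space Minority Games with Many Strategies per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Minority Games in the Reduced Strategy Space, played by $N$ adaptive agents with memory $m$ and $s$ strategies each. Our main game keeps the original scoring and the real history, but adds coin-tossing agents whose number is sent to infinity. For this game we find the exact stationary law of the crowd and anticrowd sizes. When $N\ll 2^m\ll Ns^2$, we deduce that the mean-square attendance of the adaptive agents is asymptotic to
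\[
N^2\tanh(s/2^{m+2})\,\coth(Ns/2^{m+2}).
\]
This curve joins the Crowd-Anticrowd value to the coin-toss value $N$, with no minimum at the expected place $2^m\sim Ns$. For large $N$ and $s$ we prove that the minimum lies instead at $2^m$ of order $Ns^2$ and is at most $2N/3$. It arises because agents bind into anticorrelated pairs. The result on the minimum also holds without coin-tossers, for linear payoffs and random histories.
\end{abstract}

\section{Introduction}

In the Minority Game (MG) of Challet and Zhang \cite{CZ1}, $N$ agents choose repeatedly between two options, each hoping to be on the less popular side. An agent holds $s$ strategies which respond to the last $m$ outcomes, and follows the one with the best record. Savit, Manuca and Riolo \cite{Savit} found that the volatility $\sigma^2$ is very large at small $m$, falls below the coin-toss value $N$ at intermediate $m$, and then returns to $N$. Explaining this Savit curve became the central problem of the subject.

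The Crowd-Anticrowd theory \cite{JHH}, set out formally by Hart and Johnson \cite{HJ}, works in the Reduced Strategy Space (RSS) of Ref.~\cite{CZ2}. This consists of $P=2^m$ uncorrelated pairs of opposite strategies $R,\bar R$. If $n_R$ agents use $R$, the theory takes $\sigma^2$ to be the time average of
\begin{equation}\label{CA}
\sum_{R=1}^P (n_R-n_{\bar R})^2 .
\end{equation}
Hart and Johnson evaluate this at small $m$ by treating the allocation of strategies as flat, and at large $m$ by a counting argument. In between they need the joint statistics of a crowd and its anticrowd. They leave the exact form of these statistics open, and use trial forms or simulation data instead. Like Ref.~\cite{CZ2}, they take $2P/Ns$ as the control parameter. They place the minimum where it is of order one, and expect the minimum to weaken as $s$ grows.

The replica, continuum-time and generating-functional theories \cite{MCZ,MC,CH} do not fill this gap. They concern the Full Strategy Space, in which exactly opposite strategies essentially never occur at large $m$. We know of no earlier exact treatment of the crossover in the RSS, or of the position of its minimum, when agents hold many strategies.

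We treat two versions of the RSS game. Game I has the original $\pm1$ scoring and the real history, but the adaptive agents play among $M$ coin-tossers, and $M\to\infty$. Populations which mix ordinary and stochastic agents were studied in Ref.~\cite{mixed}. Game II has no coin-tossers, and uses linear payoffs and the random histories of Ref.~\cite{Cavagna}. We prove three results.

\begin{itemize}
\item In Game I, Equation \eqref{CA} is exact, and the joint law of all the crowd sizes is explicit. This holds for every $N$, $m$, $s$ and every allocation (Theorem~\ref{law}).

\item In Game I, for $N\ll P\ll Ns^2$,
\begin{equation}\label{main}
\sigma^2\sim N^2\tanh\frac{s}{4P}\,\coth\frac{Ns}{4P}
\end{equation}
(Theorem~\ref{curve}). Here $N^2\tanh(s/4P)$ is the large-$s$ form of the flat result of Ref.~\cite{HJ}. The whole effect of the disorder is the last factor.

\item In both games, for large $N$ and $s$, the ensemble-averaged volatility is smallest at $m=\log_2(Ns^2)+O(1)$, where it is at most $2N/3$ (Theorem~\ref{dip} and its Corollary). Away from this scale it is at least $(1-o(1))N$. With random histories, that lower bound holds for any payoff, including the original one.
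\end{itemize}

Neither game is the basic MG with real histories and no coin-tossers, and we make no claim for that game. The depth of the minimum is bounded here but not computed.

Section 2 describes the games. Section 3 derives the stationary law and a formula for the volatility. Section 4 evaluates these for large $s$, and Section 5 concludes.

\section{Description of the games}

\subsection{Reduced Strategy Space}

Let $a_R^\mu=\pm1$ be the action of strategy $R\in\{1,\dots,P\}$ after history $\mu$, and put $a^\mu=(a_1^\mu,\dots,a_P^\mu)$. Distinct strategies are uncorrelated:
\begin{equation}\label{orth}
\frac1P\sum_\mu a^\mu (a^\mu)^{\mathsf T}=I .
\end{equation}
We identify $R$ and $\bar R$ with the signed basis vectors $e_R$ and $-e_R$ of $\R^P$, and call such a pair an \emph{axis}. A strategy $r=\pm e_R$ then has action $r\cdot a^\mu$ and score $r\cdot S(t)$, where $S(t)\in\R^P$ and $S(0)=0$.

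Agent $i$ makes $s$ independent uniform draws from the $2P$ strategies, and $\Omega_i$ is the set obtained. The allocation $\Omega=(\Omega_i)$ is the quenched disorder. We write $\langle\cdot\rangle$ for the ensemble average over $\Omega$, and $\E$ for expectation at fixed $\Omega$.

At time $t$ agent $i$ uses a highest-scoring strategy $c_i(t)\in\Omega_i$. Ties are broken uniformly and independently. Let $n_r$ be the number of users of $r$, and put
\[
d(t)=\sum_i c_i(t),\qquad A(t)=d(t)\cdot a^{\mu(t)} .
\]
Thus $A$ is the attendance of the adaptive agents, $d\cdot r=n_r-n_{-r}$, and $|d|^2$ is the sum \eqref{CA}.

\subsection{Scores and histories}

\emph{Game I.} Let $A_0(t)$ be a sum of $M$ fresh fair signs, with $N+M$ odd. The outcome is $w(t)=-\sgn(A(t)+A_0(t))$, and
\[
S(t+1)=S(t)+w(t)a^{\mu(t)} .
\]
The history $\mu(t)$ consists of the last $m$ outcomes, and $\mu(0)$ is arbitrary. The total attendance has mean square $M+\E A(t)^2$. We study the adaptive part,
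\[
\sigma^2=\lim_{M\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\E A(t)^2 .
\]
Theorem~\ref{law} shows that this limit exists, and that $\liminf$ gives the same value. All limits in $N$, $m$ and $s$ are taken afterwards.

\emph{Game II.} The histories are independent and uniform, and
\[
S(t+1)=S(t)-A(t)a^{\mu(t)} .
\]
Here $\sigma^2=\limsup_T T^{-1}\sum_{t<T}\E A(t)^2$. By \eqref{orth}, $\E A(t)^2=\E|d(t)|^2$ in any game with such histories.

\subsection{Quenched disorder and surviving strategies}

A \emph{usage} $p$ gives each agent a probability vector $(p_{ir})_{r\in\Omega_i}$. The sums $\sum_{i,r}p_{ir}r$ fill the polytope $Z=\sum_i\operatorname{conv}\Omega_i$. Let $\ell$ be the point of $Z$ nearest to the origin, and call $p$ \emph{optimal} if its sum is $\ell$. This is the minimization of predictability familiar from Ref.~\cite{MCZ}. In the RSS it is a signed form of Hajek's load balancing problem \cite{Hajek,AS}.

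Let $\Omega_i^*$ be the set of $r$ with $p_{ir}>0$ for some optimal $p$. By averaging, there is an optimal $p^*$ which is positive on every $\Omega_i^*$. Put
\[
V=\operatorname{span}\{r-r': r,r'\in\Omega_i^*\text{ for some }i\},\qquad
\Psi(x)=\sum_i\max_{r\in\Omega_i^*}r\cdot x\quad(x\in V).
\]
Small changes of $p^*$ within the sets $\Omega_i^*$ move its sum in every direction of $V$. Hence $\ell\perp V$, and so
\[
\Psi(x)=\sum_i\Big(\max_{r\in\Omega_i^*}r\cdot x-\sum_r p^*_{ir}\,r\cdot x\Big)>0
\qquad(x\in V,\ x\ne0).
\]
There is therefore a probability measure $\nu$ on $V$ with density proportional to $e^{-\Psi}$. For $\nu$-almost every $x$, each $\Omega_i^*$ has a unique maximizer $c_i(x)$ of $r\cdot x$.

\section{Derivation of the crowd statistics}

\subsection{Qualitative explanation}

This subsection is informal and is not used in the proofs.

In Game I the scores perform random walks, with a weak drift $-d$ against popular strategies. The drift is a gradient, so the scores settle into a Gibbs state. The number of coin-tossers sets the temperature. Agents only compare scores, so the temperature drops out of the crowd sizes.

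Two scales appear at large $s$. A strategy has about $Ns/2P$ holders, and this number decides whether crowds form. Cancellation needs more. Barring ties, one of two opposite strategies has a negative score, so an anticrowd consists of agents \emph{all} of whose strategies have negative scores. No two such agents can hold opposite strategies. But an agent shares a pair of opposite strategies with about
\[
\lambda=\frac{Ns^2}{2P}
\]
others. Anticrowds are therefore negligible when $\lambda$ is large. When $\lambda$ is of order one, two agents can settle on opposite strategies and cancel each other exactly.

\subsection{The stationary law}

\begin{theorem}\label{law}
Fix $N$, $m$ and $\Omega$ in Game I. As $T\to\infty$ and then $M\to\infty$, the law of $((c_i(t))_i,\mu(t))$, averaged over $t<T$, approaches that of $((c_i(x))_i,\mu)$. Here $x$ has law $\nu$, and $\mu$ is uniform and independent of $x$. In particular,
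\[
\sigma^2=\E_\nu\sum_{R=1}^P(n_R-n_{\bar R})^2 .
\]
\end{theorem}

The law is simplest in the rank labels of Ref.~\cite{HJ}. A ranking of the strategies fixes the number $n_K$ of users of the $K$-th best strategy, and the number $n_{\bar K}$ of users of its opposite. Suppose that $D_k=\sum_{K\le k}(n_K-n_{\bar K})$ is positive for all rankings and all $k\le P$. Then $0$ is interior to $Z$, and $V=\R^P$. Within a ranking, $\Psi$ is the sum over $k$ of $D_k$ times the $k$-th score gap, the last gap being measured from zero. Integrating over the gaps gives
\begin{equation}\label{ranking}
\operatorname{Prob}(\text{ranking})\ \propto\ \prod_{k=1}^P\frac{1}{\sum_{K\le k}(n_K-n_{\bar K})}.
\end{equation}
Products of this kind occur for hybrid Atlas models \cite{Atlas}. A Gibbs form for MG scores was derived, with an approximation to the noise, by Marsili and Challet \cite{MC}.

We use the following result of Bogachev and R\"ockner \cite{BR}. Suppose a probability measure $\rho$ on a Euclidean space satisfies $\int(\Delta f+b\cdot\nabla f)\,d\rho=0$ for all $f\in C_c^\infty$, where $|b|\in L^2(\rho)$. Then $\rho$ has a density in $W^{1,1}$, and $\nabla\rho/\rho$ is the orthogonal projection of $b$ onto the closure in $L^2(\rho)$ of the gradients of such $f$.

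\begin{proof}[Proof of Theorem~\ref{law}]
Put $\varepsilon=\sqrt{2/(\pi M)}$ and $\tau=\lfloor\varepsilon^{-1/2}\rfloor$. Error terms refer to $M\to\infty$, and are uniform in $t\ge\tau$ and in the past. Let $\F_t$ be the past before round $t$. Given $\F_t$ and the agents' choices $c(t)$, the local limit theorem for $A_0$ shows that $w(t)$ has mean $-\varepsilon A(t)+o(\varepsilon)$.

\emph{Step 1: the history decouples.} Given $\F_{t-\tau}$, the next $\tau$ outcomes are within $O(\varepsilon\tau)=o(1)$ of fair coins in total variation. For fair coins and $r\ne r'$, the gap $(r-r')\cdot S$ is a martingale with increments of size at most $2$. By \eqref{orth}, its conditional variances have long-run average $|r-r'|^2>0$. The martingale central limit theorem shows that, with probability $1-o(1)$, all gaps exceed $2m$ in size at time $t-m$, whatever their starting values.

On this event $S(t-m)$ determines $c(t)$. Also, $\mu(t)$ is uniform up to $O(\varepsilon)$ given $\F_{t-m}$. Hence, given $\F_{t-\tau}$, the history $\mu(t)$ is uniform and independent of $c(t)$, up to $o(1)$ in total variation. In particular,
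\begin{equation}\label{drift}
\E[S(t+1)-S(t)\mid\F_{t-\tau}]=-\varepsilon\,\E[d(t)\mid\F_{t-\tau}]+o(\varepsilon).
\end{equation}

\emph{Step 2: the average usage is optimal.} Let $Y(t)=S(t)+\varepsilon t\ell$. The point $d(t)$ maximizes $S(t)\cdot z$ over $z\in Z$, and $\ell$ minimizes $\ell\cdot z$. Therefore $Y(t)\cdot(d(t)-\ell)\ge0$.

Expand $|Y(t+1)|^2$. In the cross term, replace $Y(t)$ by $Y(t-\tau)$, apply \eqref{drift}, and replace back. The conditional mean increment is $O(\varepsilon)$, so each replacement costs $O(\varepsilon\tau)$. We obtain
\[
\E|Y(t+1)|^2\le\E|Y(t)|^2+o(\varepsilon)\,\E|Y(t)|+O(1).
\]
Thus $\limsup_T\E|Y(T)|/T=o(\varepsilon)$. Summing \eqref{drift} now shows that the long-run average of $\E d(t)$ is $\ell+o(1)$. Every limit of the time-averaged usage is therefore optimal. Call a round \emph{good} if $c_i(t)\in\Omega_i^*$ for all $i$. The other rounds have long-run expected frequency $o(1)$. If $V=\{0\}$, this completes the proof.

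\emph{Step 3: the scores are Gibbsian.} Let $X(t)$ be the orthogonal projection of $\varepsilon S(t)$ onto $V$. In a good round $c_i(t)$ maximizes $r\cdot X(t)$ over $\Omega_i^*$, so $d\cdot X=\Psi(X)\ge c_0|X|$ for a constant $c_0>0$. Let $f$ have bounded derivatives of orders one to three. Since $|X(t)-X(t-\tau)|=o(1)$, Taylor expansion and Step 1 give
\begin{equation}\label{gen}
\E\big[f(X(t+1))-f(X(t))\big]
=\varepsilon^2\,\E\big[\tfrac12\Delta f(X(t))-d(t)\cdot\nabla f(X(t))\big]+o(\varepsilon^2).
\end{equation}
Take $f(x)=(K^2+|x|^2)^{1/2}$. Then $\Delta f\le P/K$, and the time average of the left side is nonnegative. Hence $|X|>K$ has long-run expected frequency $O(1/K)+o(1)$.

Now let $M\to\infty$, with $T$ large enough at each $M$ for these estimates to apply. The time-averaged laws of $(X,c)$ are tight. In any limit, $c_i$ maximizes $r\cdot X$ over $\Omega_i^*$. By \eqref{gen}, the law $\rho$ of $X$ satisfies the hypothesis of Ref.~\cite{BR}, with $b$ the projection of $-2\E[d\mid X]$ onto $V$. So $X$ has a density, ties have probability zero, and $b=-2\nabla\Psi$.

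This $b$ lies in the closure of the test gradients, as one sees by mollifying $(K-\Psi)_+$ and letting $K\to\infty$. Thus $\nabla\rho=-2\rho\nabla\Psi$, and $\rho\propto e^{-2\Psi}$. Finally, $2X$ has law $\nu$ and gives the same choices as $X$. Step 1 supplies the independence of $\mu$.
\end{proof}

In Game II, Equation \eqref{drift} holds exactly with $\varepsilon=1$ and $\tau=0$. Step 2 then gives $\E|Y(T)|^2=O(T)$. \emph{Hence every limit of the time-averaged usage is optimal in Game II as well.}

\subsection{Quantitative theory}

We now put $\E_\nu|d|^2$ in a form which can be evaluated. Let $\C$ be the set of strategies which lie in $V$, and let $B$ be the set of agents for which $\Omega_i^*$ meets $\C$. We call these the \emph{core} strategies and agents. Let $\alpha$ be the largest size of a set of agents who, between them, hold no two opposite strategies.

\begin{lemma}\label{core}
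A strategy $r$ is in $\C$ if and only if both $r$ and $-r$ are held in $B$. For $i\in B$ we have $\Omega_i^*=\Omega_i\cap\C$. Moreover $N-|B|\le2\alpha$.
\end{lemma}

\begin{proof}
Differences within $\Omega_i^*$ lie in $V$, so $\Omega_i^*\subset\C$ for $i\in B$. If $r\in\C$, then $\Psi(r)>0$ and $\Psi(-r)>0$, so $r$ and $-r$ are held in $B$.

Conversely, let $i,j\in B$ hold $r$ and $-r$ respectively. In $p^*$, move equal small weights onto these two strategies. The sum changes by a small vector of $V$, which can be cancelled by a change within the sets $\Omega_k^*$. Thus $r\in\Omega_i^*\subset\C$. This proves the first two claims.

Let $z$ expose the smallest face of $Z$ containing $\ell$. That face is the sum of the faces of the $\operatorname{conv}\Omega_i$ exposed by $z$, and $\ell$ is in its relative interior. Hence $\Omega_i^*$ is exactly the set of maximizers of $r\cdot z$ in $\Omega_i$. Such $z$ form a relatively open subset of $V^\perp$, which is preserved by adding positive multiples of $-\ell$. We may therefore assume that $r\cdot z\ne0$ for all $r\notin\C$, and that $z_R\ell_R\le0$ for all $R$.

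Put $\theta_i=\max_{r\in\Omega_i}r\cdot z$, which vanishes exactly when $i\in B$. Then
\[
\sum_i\sgn\theta_i=\sum_{i,r}p^*_{ir}\sgn(r\cdot z)=\sum_R\ell_R\sgn z_R\le0 .
\]
The agents with $\theta_i<0$ hold no opposite strategies, so there are at most $\alpha$ of them. By the last inequality, there are at most $\alpha$ with $\theta_i>0$.
\end{proof}

Core and non-core agents use disjoint sets of axes. Write $x_r=r\cdot x$, and $y_i=\max_{r\in\Omega_i\cap\C}x_r$ for $i\in B$. Under $\nu$, the core coordinates have density proportional to $\exp(-\sum_{i\in B}y_i)$. Their contribution to the volatility is
\[
\sigma^2_{\rm core}=\sum_{r\in\C}\E\,n_r(n_r-n_{-r}).
\]

Give each core agent a \emph{ceiling} $h_i$, equal to $y_i$ plus an independent exponential variable of mean one. The joint density of $(x,h)$ is proportional to
\begin{equation}\label{joint}
e^{-\sum_ih_i}\;\one\{x_r\le h_i\text{ for all }i\in B,\ r\in\Omega_i\cap\C\}.
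\end{equation}
The \emph{owner} $o(r)$ of $r\in\C$ is its core holder with the lowest ceiling. Put
\[
u_r=h_{o(r)},\qquad L_r=u_r+u_{-r} .
\]
Given $h$, the axes are independent, and $x_r$ is uniform on the interval $[-u_{-r},u_r]$ of length $L_r$. Let $H_r$ be the number of all agents who hold $r$.

\begin{lemma}\label{ceil}
For $r\in\C$ and real $b$,
\begin{equation}\label{first}
\E\,n_r=\E\frac1{L_r},\qquad
\sum_{r\in\C}\E\frac{\one\{u_r\le b\}}{L_r}=\E\,\#\{i\in B:y_i\le b\}.
\end{equation}
Let $b\ge1$, and call $r$ \emph{high} if $u_r>b$ and $u_{-r}>b$. Put
\[
\Pi_i=\sum_{r\text{ high},\ o(r)=i}\frac1{L_r},\qquad
\omega_r=\E\frac{\one\{u_r\le2b\}+\one\{u_{-r}\le2b\}}{L_r}.
\]
Then
\begin{equation}\label{second}
\Big|\sigma^2_{\rm core}-\E\sum_{i\in B}\Pi_i^2\Big|\le\frac Nb+4\sum_{r\in\C}H_r\omega_r .
\end{equation}
\end{lemma}

\begin{proof}
In this proof all agents and strategies are in the core. Let $h^{(i)}$ be $h$ with $h_i$ replaced by $y_i$. Integrating $h_i$ out of \eqref{joint} leaves the weight $e^{-y_i}$. On the event $c_i=r$ we have $y_i=x_r$, and we rename this variable $h_i$. The result is \eqref{joint} with the axis of $r$ removed, restricted to $o(r)=i$ and $L_r\ge0$. Integration over the removed axis would have contributed a factor $L_r$. Hence, for $f\ge0$,
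\begin{equation}\label{palm1}
\E\big[\one\{c_i=r\}f(h^{(i)})\big]=\E\Big[\frac{\one\{o(r)=i\}f(h)}{L_r}\Big].
\end{equation}
This gives \eqref{first}. If $i$ holds $r$ and $r'\ne\pm r$, the same substitution at a tie removes two axes. With $\delta_0$ the Dirac mass,
\begin{equation}\label{palm2}
\E\big[\delta_0(x_r-x_{r'})\one\{y_i=x_r\}f(h^{(i)})\big]
=\E\Big[\frac{\one\{o(r)=o(r')=i\}f(h)}{L_rL_{r'}}\Big].
\end{equation}

The derivative of $\Psi$ in direction $r$ is $n_r-n_{-r}$. Integration by parts therefore gives
\[
\sigma^2_{\rm core}=\sum_r\E\,\partial_rn_r .
\]
Here $\partial_rn_r$ is a positive measure, with a unit atom at each value of $x_r$ where $r$ gains a user. Such a value is either a tie counted in \eqref{palm2}, or a tie between $r$ and $-r$ at $x_r=0$.

By \eqref{palm2}, the ties with both $r$ and $r'$ high for $h^{(i)}$ contribute $\E\sum_i\Pi_i^2$, less the terms with $r'=\pm r$. Since $L_r>2b$ for high $r$, those terms have mean at most $N/b$, by \eqref{first}.

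It remains to bound the other ties. Let $u'$ be the lowest ceiling among agents who hold $-r$ but not $r$, with $u'=\infty$ if there are none. Every holder of $r$ has ceiling at least $x_r$. So if $r$ is not high at a tie, then $x_r\le b$ or $u'\le b$. By the symmetry of \eqref{palm2} in $r$ and $r'$, the remaining mass is at most
\[
2\sum_r\E\big[\one\{x_r\le b\text{ or }u'\le b\}\,\partial_rn_r\big].
\]
This includes the ties between $r$ and $-r$.

Condition on the other axes, and on the ceilings of the agents who do not hold $r$. Then $x_r$ has density proportional to $e^{-U}$ on $(-u',\infty)$, where $U$ is the sum of $y_i$ over the holders of $r$. Note that $U'\le n_r\le H_r$. If $u'\le b$, let $\chi=1$. Otherwise let $\chi$ equal $1$ below $b$, equal $0$ above $2b$, and be linear in between. Integrating by parts, and dropping a nonpositive boundary term,
\[
\int\chi e^{-U}\,dn_r\le\int n_r\,(H_r\chi+|\chi'|)\,e^{-U}\,dx_r .
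\]
We have $|\chi'|\le1\le H_r$ and $u_{-r}\le u'$. By \eqref{palm1}, the $r$-th term of the remaining mass is thus at most $2H_r\omega_r$, which proves \eqref{second}.
\end{proof}

\section{Limiting cases with many strategies}

\subsection{From crowds to coin-tossing: $N\ll P\ll Ns^2$}

\begin{theorem}\label{curve}
In Game I, let $N,m,s$ vary so that $P/N\to\infty$ and $Ns^2/P\to\infty$. Then, in probability over $\Omega$,
\[
\frac{\sigma^2}{N^2\tanh(s/4P)\coth(Ns/4P)}\longrightarrow1 .
\]
\end{theorem}

No other relation between $N$ and $s$ is needed. If also $N\to\infty$ and the mean number of draws per strategy, $Ns/2P$, tends to $\kappa\in(0,\infty)$, the result reads
\[
\frac{\sigma^2}{N}\longrightarrow\frac\kappa2+\frac{\kappa}{e^\kappa-1}.
\]
The first term is the flat Crowd-Anticrowd value. The sum increases with $\kappa$ and always exceeds $1$.

The proof shows that the lengths $L_r$ are nearly equal, and that the number of strategies an agent owns falls geometrically with the rank of its ceiling. Equation \eqref{second} then becomes a geometric series.

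\begin{proof}
Define
\[
e^{-\beta}=\Big(1-\frac1{2P}\Big)^s,\qquad g(k)=1-e^{-\beta k},\qquad
\Lambda=\frac{2Pg(N)^2}{N},\qquad\delta=\Lambda^{-1/3}.
\]
We have $\Lambda\ge\frac14\min(2P/N,\lambda)\to\infty$. The symbol $\eta$ denotes a bound of the form $C\Lambda^{-c}$, with positive absolute constants which may change from line to line. For $1\le k\le N$ put
\[
\pi_k=N\,\frac{g(k)-g(k-1)}{g(N)}=\pi_1e^{-\beta(k-1)} .
\]
Then $\sum_k\pi_k=N$, $\pi_1\ge1$, and
\[
\sum_k\pi_k^2=N^2\tanh\frac\beta2\,\coth\frac{N\beta}2\ \ge\ \frac{N\pi_1}{2}.
\]
Since $\beta\sim s/2P$, it suffices to prove that $\sigma^2=\sum_k\pi_k^2+o(N\pi_1)$.

\emph{Step 1: properties of the allocation.} For sets of agents $U,W$, let $e(U,W)$ count the strategies $r$ such that $r$ is held in $U$ and $-r$ is held in $W$. Put $\deg_i=e(\{i\},\{1,\dots,N\})$. We claim that, with probability tending to one,
\begin{align}
&|e(U,W)-2Pg(|U|)g(|W|)|\le\delta\Lambda N\quad\text{for all }U,W,\label{mix}\\
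&\sum_i(\deg_i/\Lambda)^2\,\one\{\deg_i>8\Lambda\pi_1\}=o(N),\label{deg}\\
&\sum_rH_r^2\,\one\{H_r>\Lambda^{c'}\pi_1\}=o(N),\label{hold}
\end{align}
where $c'>0$ is any fixed constant.

Let $k=|U\cap W|$ and $q=1/2P$. The events that $U$ holds $r$ and that $W$ holds $-r$ have covariance between $-skq^2(1-q)^{2sk-2}$ and $0$. So $\langle e(U,W)\rangle$ lies below $2Pg(|U|)g(|W|)$ by at most $1$. In particular it is at most $\Lambda N$.

The numbers of times that each agent draws each strategy are negatively associated. Increasing functions of disjoint sets of these numbers are again negatively associated, and their sums obey the Chernoff bounds \cite{DR}. Now $e(U,W)$ is a sum over axes of such functions, with values in $\{0,1,2\}$. Hence \eqref{mix} fails with probability at most $2\cdot4^Ne^{-c\delta^2\Lambda N}\to0$.

Similarly $\langle\deg_i\rangle\le\Lambda\pi_1$, so $\deg_i\ge j$ has probability at most $e^{-j/2}$ when $j\ge8\Lambda\pi_1$. Markov's inequality gives \eqref{deg}.

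Finally, $H_r$ is binomial with mean $Ng(1)\le\pi_1$. Using $H_r^2\le2H_r(H_r-1)$ for $H_r\ge2$, and the binomial tail bound, the mean of the sum in \eqref{hold} is at most
\[
4PN^2g(1)^2e^{2-\Lambda^{c'}\pi_1}=2N\Lambda\pi_1^2e^{2-\Lambda^{c'}\pi_1}=o(N).
\]

Fix an allocation with these three properties. By concavity, $g(k)\ge kg(N)/N$, so
\begin{equation}\label{inside}
e(U,U)\ge\Lambda N\big((|U|/N)^2-\delta\big).
\end{equation}
Hence $\alpha\le\sqrt\delta N$, and Lemma~\ref{core} gives $|B|\ge(1-2\sqrt\delta)N$. The number of core strategies held in a set $U\subset B$ is therefore
\begin{equation}\label{cover}
e(U,B)=\Lambda N\Big(\frac{g(|U|)}{g(N)}+O(\sqrt\delta)\Big).
\end{equation}
In particular, $|\C|=(1+O(\sqrt\delta))\Lambda N$.

\emph{Step 2: the lengths are nearly equal.} Let $K=\Lambda\delta^{-1/4}$, and let $\phi$ be truncation to $[-K,K]$. Since $\phi$ is odd, integration by parts over the core axes gives
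\[
\E\sum_{i\in B}\phi(y_i)=\E\sum_R\phi(x_R)\,\partial_R\Psi=\E\sum_R\phi'(x_R)\le|\C|/2 .
\]
At most $\alpha$ core agents have $y_i<0$, because any opposite strategies held in $B$ are in $\C$. Writing $[h]=\min(h_+,K)$, we get
\[
\E\sum_{i\in B}[h_i]\le|\C|/2+K\alpha+N\le(1+\eta)\Lambda N/2 .
\]

Apply \eqref{cover} to $B\setminus U$. By concavity, at most $\Lambda|U|+O(\sqrt\delta\Lambda N)$ core strategies have all their core holders in $U$. Take $U=\{i:h_i>v\}$ and integrate over $0<v<K$. This gives
\[
\E\sum_{r\in\C}[u_r]\le(1+\eta)\Lambda^2N/2 .
\]
Let $\xi_r=\min(L_r,K)/\Lambda$, so that $\Lambda\xi_r\le[u_r]+[u_{-r}]$. The last bound and \eqref{first} give, respectively,
\[
\E\sum_r\xi_r\le(1+\eta)\Lambda N,\qquad
\E\sum_r\xi_r^{-1}\le\Lambda|B|+|\C|\Lambda/K\le(1+\eta)\Lambda N .
\]
Add these and subtract $2|\C|$ to obtain $\E\sum_r(\xi_r-1)^2/\xi_r\le\eta\Lambda N$. By Cauchy--Schwarz, $\E\sum_r|\xi_r^{-1}-1|\le\eta\Lambda N$. Removing the truncation changes each term by at most $\Lambda/K$. Thus
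\begin{equation}\label{conc}
\E\sum_{r\in\C}\Big|\frac1{L_r}-\frac1\Lambda\Big|\le\eta N .
\end{equation}

Let $U=\{i\in B:h_i\le\Lambda/4\}$. Every strategy counted by $e(U,U)$ has $L_r\le\Lambda/2$. So \eqref{conc} gives $\E\,e(U,U)\le\eta\Lambda N$, and then \eqref{inside} gives $\E|U|\le\eta N$. Choose $b=\Lambda/16$ in Lemma~\ref{ceil}. Given $x$, an agent with $y_i\le2b$ belongs to $U$ with probability at least $1/2$. By \eqref{first},
\begin{equation}\label{low}
\sum_r\omega_r=2\,\E\,\#\{i\in B:y_i\le2b\}\le\eta N .
\end{equation}

\emph{Step 3: ownership is geometric.} Number the core agents in order of increasing ceiling. Let $q_k$ be the number of strategies owned by the $k$-th, and set $q_k=\Pi_k=0$ for $k>|B|$. We claim that, for every possible order,
\begin{equation}\label{own}
\sum_k|q_k/\Lambda-\pi_k|\le\eta N .
\end{equation}

The ranks with $\pi_k<\delta\pi_1$ carry at most $\delta N$ of $\sum\pi_k$. By \eqref{cover}, they carry $O(\sqrt\delta N)$ of $\sum q_k/\Lambda$. Split the other ranks into $O(\delta^{-1/8}\log(1/\delta))$ consecutive blocks, on each of which $\pi_k$ varies by a factor of at most $1+\delta^{1/8}$.

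Suppose a block begins at rank $j$. Let $U$ be the set of earlier agents, and let $U'$ be any set of core agents in the block. A strategy owned in $U'$ is not held in $U$. Hence, by \eqref{cover} and concavity,
\[
\sum_{k\in U'}q_k\le e(U\cup U',B)-e(U,B)\le\Lambda\pi_j|U'|+O(\sqrt\delta\Lambda N).
\]
Take $U'$ to be the agents of the block with $q_k>\Lambda\pi_j$, and sum over the blocks. This gives $\sum_k(q_k/\Lambda-\pi_k)_+\le\eta N$. The two sequences have totals $|\C|/\Lambda$ and $N$, so \eqref{own} follows.

Equations \eqref{conc}, \eqref{low} and \eqref{own} together give $\E\sum_k|\Pi_k-\pi_k|\le\eta N$. Every core agent has $\Pi_i\le\deg_i/2b=8\deg_i/\Lambda$. Apart from the agents in \eqref{deg}, we therefore have
\[
|\Pi_k^2-\pi_k^2|\le65\pi_1|\Pi_k-\pi_k| .
\]
The agents in \eqref{deg} contribute $o(N)$ to both sums of squares. Thus
\begin{equation}\label{squares}
\E\sum_k\Pi_k^2=\sum_k\pi_k^2+o(N\pi_1).
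\end{equation}

\emph{Step 4: the error terms.} For $r\notin\C$ put $\omega_r=\E\,n_r$. The non-core axes contribute at most $\sum_{r\notin\C}H_r\omega_r$ to $\sigma^2$. For every $r$ we have $\omega_r\le2H_r$, by \eqref{first}. The sum of all the $\omega_r$ is at most $\eta N$, by \eqref{low} and the bound on $N-|B|$. Choose $c'$ so small that $\Lambda^{c'}\eta\to0$. Then \eqref{hold} gives
\[
\sum_rH_r\omega_r\le\Lambda^{c'}\pi_1\eta N+2\sum_rH_r^2\,\one\{H_r>\Lambda^{c'}\pi_1\}=o(N\pi_1).
\]
Combining this with \eqref{second} and \eqref{squares} proves the theorem.
\end{proof}

\subsection{The minimum: $P$ of order $Ns^2$}

Let $\sigma^2_{\min}(\Omega)$ be the minimum of $\E|d|^2$ over \emph{all} score vectors $S\in\R^P$, the expectation being over tie-breaks. By Theorem~\ref{law}, it is a lower bound for $\sigma^2$ in Game I. It is also a lower bound for $\E A(t)^2$ in every round of any RSS game with random histories, however $S$ is updated.

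Let $\gamma(\lambda)$ be the smallest solution in $[0,1]$ of
\[
\gamma=\exp(-\lambda e^{-\lambda\gamma}).
\]
This is the equation of Karp and Sipser for matchings in a random graph \cite{KS}. For $\lambda\le e$ its only solution is the solution of $\gamma=e^{-\lambda\gamma}$.

\begin{theorem}\label{dip}
Let $N\to\infty$ and $s\to\infty$, with $Ns^2/2P\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] $\liminf\langle\sigma^2_{\min}\rangle/N$ is at least $e^{-\lambda}$ if $\lambda<\infty$, and at least $1$ if $\lambda=\infty$.
\item[(b)] If $0<\lambda<\infty$, then in Games I and II,
\[
\limsup\frac{\langle\sigma^2\rangle}{N}\le1-\lambda\gamma(\lambda)^2 .
\]
\end{enumerate}
\end{theorem}

At $\lambda=e$ the upper bound is $1-1/e$. For small $\lambda$ both bounds equal $1-\lambda+O(\lambda^2)$. The high-$m$ estimate of Ref.~\cite{HJ} is $1-N/2P$, so in these games the true gain over coin-tossing is larger by a factor $s^2$.

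\begin{proof}[Proof of (a)]
Join two agents if they hold opposite strategies, and call the resulting graph $G$. Since $d$ has integer entries,
\[
|d|^2\ge\sum_R|d_R|=N-2\sum_R\min(n_R,n_{\bar R}).
\]
The last sum is the size of a matching in $G$. Hence $|d|^2$ is at least the number of isolated agents. For $\lambda<\infty$, an agent is isolated with probability at least $(1-s/2P)^{Ns}\to e^{-\lambda}$.

Now let $\lambda=\infty$. Fix $S$, and here let $y_i$ be the best score in $\Omega_i$. The axes with nonzero score contribute at least
\[
\sum_Rd_R\sgn S_R=\#\{y_i>0\}-\#\{y_i<0\}
\]
to $|d|^2$. The other axes are used exactly by the agents with $y_i=0$. These agents choose independently, so the mean contribution of those axes is at least the sum of their variances. Hence
\begin{equation}\label{anyS}
\E|d|^2\ge N-2\,\#\{y_i<0\}-\sum_{i:\,y_i=0}|\E c_i|^2 .
\end{equation}

If $P$ stays bounded, then with probability tending to one all but $o(N)$ agents hold every strategy. These agents cost nothing in \eqref{anyS}, and the claim follows. We may therefore assume $P\to\infty$.

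Fix an integer $k$. Let $U$ consist of the agents with $y_i<0$, together with those who have $y_i=0$ and at most $k$ tied strategies. By \eqref{anyS},
\[
\E|d|^2\ge N-2|U|-N/k .
\]
If $r$ and $-r$ are both held in $U$, then both have score zero. So each agent of $U$ has at most $k$ strategies whose opposites are held in $U$.

Fix $\zeta>0$, and consider disjoint sets $U_1,U_2$ of $\lfloor\zeta N\rfloor$ agents each. Put $J=\frac14\min(s|U_2|,2P)$. Until $J$ distinct strategies have appeared, each draw in $U_2$ is new with probability at least $3/4$. By Hoeffding's inequality, $U_2$ holds fewer than $J$ strategies with probability at most $e^{-s|U_2|/2}$.

Suppose it holds at least $J$. We have $J\to\infty$ and $sJ/2P\to\infty$. Each agent of $U_1$, independently, then has probability $o(1)$ of holding at most $k$ opposites of these strategies. The probability that all agents of $U_1$ do so is therefore at most
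\[
e^{-s|U_2|/2}+o(1)^{|U_1|}=o(3^{-N}).
\]
There are at most $3^N$ pairs $(U_1,U_2)$. So with probability tending to one, $|U|\le2\zeta N$ for every $S$ at once. Let $\zeta\to0$ and $k\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
In either game, $\sigma^2$ is the mean of $|d|^2$ under a limit of time-averaged laws of $c$. By Section 3.2, the usage $p$ of such a law is optimal. Optimality implies that
\begin{equation}\label{KKT}
p_{ir}>0\quad\Longrightarrow\quad\ell\cdot r=\theta_i,
\qquad\text{where now }\theta_i=\min_{r'\in\Omega_i}\ell\cdot r' .
\end{equation}

Call an agent \emph{regular} if it draws no axis twice, shares at most one axis with each other agent, and holds no axis which is drawn three or more times in all. If $ij$ is an edge of $G$ with a regular end, write $p_{ij}$ for the weight which $i$ puts on the shared axis. The strategy $r$ of $i$ on that axis has $\ell\cdot r=p_{ij}-p_{ji}$.

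We define sets of directed edges by the leaf-removal recursion of Ref.~\cite{KS}. Let $\mathcal L_0$ be empty. Put $(i\to j)$ in $\mathcal L_{k+1}$ if $i$ is regular, and every neighbour $i'\ne j$ of $i$ has a neighbour $i''\ne i$ with $(i''\to i')\in\mathcal L_k$. We claim that
\begin{equation}\label{leaf}
(i\to j)\in\mathcal L_k\ \text{ and }\ p_{ij}<1\quad\Longrightarrow\quad\theta_i>0 .
\end{equation}

The proof is by induction on $k$. Since $p_{ij}<1$, agent $i$ uses some other strategy $r$. If nobody holds $-r$, then $\theta_i=\ell\cdot r\ge p_{ir}>0$. Otherwise $r$ lies on an edge $ii'$ with $i'\ne j$, and we take $i''$ as in the definition.

Suppose that $\theta_i\le0$. Then $p_{i'i}\ge p_{ii'}>0$, so \eqref{KKT} gives $\theta_{i'}=p_{i'i}-p_{ii'}\ge0$. It follows that $p_{i'i''}-p_{i''i'}\ge\theta_{i'}\ge0$. Therefore $p_{i''i'}\le p_{i'i''}<1$ and $\theta_{i''}\le0$. This contradicts the inductive hypothesis, and proves \eqref{leaf}.

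Call an edge $ij$ \emph{bound} if both its directions lie in $\mathcal L_k$. Label it so that $p_{ij}\le p_{ji}$. Then $\theta_i\le p_{ij}-p_{ji}\le0$, so \eqref{leaf} forces $p_{ij}=p_{ji}=1$. The two agents use opposite strategies with probability one, and their axis contributes nothing to $|d|^2$. If $F$ agents lie on bound edges, then
\begin{equation}\label{upper}
\sigma^2\le N-F+\sum_r\E\,n_r(n_r-1).
\end{equation}

To count bound edges, explore $G$ to a fixed depth from one agent. Each of the roughly $Ns$ unexposed draws is opposite to a strategy of the current agent with probability about $s/2P$. A given explored agent is irregular with probability $O(1/N+1/s)$. The exploration thus converges to a Poisson$(\lambda)$ branching tree of regular agents.

On that tree a directed edge lies in $\mathcal L_k$ with probability $\gamma_k$, where
\[
\gamma_0=0,\qquad\gamma_{k+1}=\exp(-\lambda e^{-\lambda\gamma_k}).
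\]
The two directions of an edge depend on independent subtrees. Hence $\liminf\langle F\rangle/N\ge\lambda\gamma_k^2$. As $k\to\infty$, $\gamma_k$ increases to $\gamma(\lambda)$.

It remains to bound the last sum in \eqref{upper}. The axes drawn three or more times contribute $O(P(Ns/P)^3)=O(N/s)$ on average. Any other contributing axis is drawn exactly twice, as the same strategy $r$. For such an axis,
\[
\E\,n_r(n_r-1)\le\E\,n_r=\ell\cdot r .
\]
The mean number of these axes is $O(N)$. Comparing $\ell$ with the usage which gives weight $1/s$ to each draw shows that $\langle|\ell|^2\rangle\le N/s$. By Cauchy--Schwarz, their mean contribution is $O(N/\sqrt s)$. The last sum in \eqref{upper} therefore has ensemble average $o(N)$.
\end{proof}

\begin{corollary}
There are constants $c,C>0$ with the following property. In Games I and II, if $N,s\ge C$, then
\[
cN\le\min_m\langle\sigma^2\rangle\le\tfrac23N,
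\]
and every minimizing memory satisfies $|m-\log_2(Ns^2)|\le C$.
\end{corollary}

\begin{proof}
Some $m$ gives $Ns^2/2P\in[e/2,e]$. For $\lambda$ in this interval, $v=\lambda\gamma$ solves $ve^v=\lambda$, so $0.68\le v\le1$. Hence $\lambda\gamma^2=ve^{-v}>0.34$. Part (b), applied along convergent subsequences, gives the upper bound. By part (a), $Ns^2/2P$ cannot tend to $0$ or $\infty$ along any sequence with $\langle\sigma^2\rangle\le2N/3$. It therefore stays in a compact subset of $(0,\infty)$, where part (a) also gives the lower bound.
\end{proof}

Hart and Johnson observed numerically that a popular strategy seems to repel its opposite at small $m$, and to attract it near the minimum. They compared the latter state to an exciton. At large $s$ the two halves of Theorem~\ref{dip} give a mechanism for each behaviour. For large $\lambda$, too few agents can have a negative best score to form anticrowds. For $\lambda$ of order one, a positive fraction of the agents are in bound pairs.

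\subsection{Reduced vs.\ Full Strategy Space}

The bound pairs rely on exactly opposite strategies, so they are special to the RSS. In the Full Strategy Space, replica calculations place the transition at a value of $P/N$ which grows roughly linearly with $s$ \cite{MCZ}. The RSS minimum lies at $P/N$ of order $s^2$. This suggests that the close agreement between the two spaces seen at small $s$ \cite{CZ2,HJ} does not persist at large $s$. We have proved only the RSS side of this comparison.

\section{Conclusion}

Among infinitely many coin-tossers, the Crowd-Anticrowd expression for the volatility is exact, and the crowd statistics which it requires are given by Theorem~\ref{law}. For $N\ll2^m\ll Ns^2$ they sum to the closed form \eqref{main}. With many strategies, crowds and anticrowds belong to different scales. Crowds dissolve at $2^m\sim Ns$, and the volatility falls to the coin-toss value without a dip. Cancellation sets in about $\log_2s$ memory bits later, when agents can bind in pairs. This second effect is also present without coin-tossers, for linear payoffs and random histories.

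Two questions remain. One is the exact shape of the minimum as a function of $\lambda$. The other is whether \eqref{main} holds without coin-tossers. In that case the agents' own fluctuations set the temperature of the scores, and one would have to show that this feedback settles down.

\begin{thebibliography}{99}
\bibitem{CZ1} D. Challet and Y.-C. Zhang, Physica A \textbf{246}, 407 (1997).
\bibitem{Savit} R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. \textbf{82}, 2203 (1999).
\bibitem{JHH} N. F. Johnson, M. Hart and P. M. Hui, Physica A \textbf{269}, 1 (1999).
\bibitem{HJ} M. L. Hart and N. F. Johnson, \emph{Crowd-Anticrowd Theory of Multi-Agent Minority Games}, arXiv preprint (December 2002).
\bibitem{CZ2} D. Challet and Y.-C. Zhang, Physica A \textbf{256}, 514 (1998); cond-mat/9805084.
\bibitem{MCZ} M. Marsili, D. Challet and R. Zecchina, Physica A \textbf{280}, 522 (2000).
\bibitem{MC} M. Marsili and D. Challet, Phys. Rev. E \textbf{64}, 056138 (2001); cond-mat/0102257.
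\bibitem{CH} A. C. C. Coolen and J. A. F. Heimel, J. Phys. A \textbf{34}, 10783 (2001); cond-mat/0107600.
\bibitem{mixed} P. Jefferies, M. Hart, N. F. Johnson and P. M. Hui, J. Phys. A \textbf{33}, L409 (2000).
\bibitem{Cavagna} A. Cavagna, Phys. Rev. E \textbf{59}, R3783 (1999).
\bibitem{Hajek} B. Hajek, IEEE Trans. Inform. Theory \textbf{36}, 1398 (1990).
\bibitem{AS} V. Anantharam and J. Salez, Ann. Appl. Probab. \textbf{26}, 305 (2016).
\bibitem{Atlas} T. Ichiba, V. Papathanakos, A. Banner, I. Karatzas and R. Fernholz, Ann. Appl. Probab. \textbf{21}, 609 (2011).
\bibitem{BR} V. I. Bogachev and M. R\"ockner, \emph{Regularity of invariant measures on finite and infinite dimensional spaces and applications}, J. Funct. Anal. \textbf{133}, 168 (1995).
\bibitem{DR} D. Dubhashi and D. Ranjan, \emph{Balls and bins: a study in negative dependence}, Random Structures Algorithms \textbf{13}, 99 (1998).
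\bibitem{KS} R. M. Karp and M. Sipser, \emph{Maximum matchings in sparse random graphs}, Proc. 22nd IEEE Symposium on Foundations of Computer Science, 364 (1981).
\end{thebibliography}
\end{document}
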